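# AN EXACT CONDITION ON NEGATIVE INERTIA FOR A SELF-ADAPTIVE SPLITTING ALGORITHM WITH CORRECTION TERMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which inertial sequences $\alpha_n\in(-1,0]$ can be used in the self-adaptive algorithm of Kesornprom, Suantai and Cholamjiak for split variational inclusion problems. For a fixed resolvent parameter and relaxation parameters in a compact subset of $(0,2)$, the algorithm converges weakly on every consistent problem if and only if $\sum(1+\alpha_n)=\infty$ and $\inf_n(1+\alpha_n+\alpha_n\alpha_{n+1}+\cdots)>0$. The first condition suffices in finite dimensions, and also for constant stepsizes in the usual range. Whenever only the second condition fails, we construct a problem with a unique solution on which the self-adaptive iterates have no weak limit. We also treat split feasibility problems. There, with no correction term and with alternated inertia accumulating at $-1$, a constant relaxation parameter $\rho$ guarantees weak convergence exactly when $\rho<1$.

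**Keywords.** Correction term; Counterexample; Negative inertia; Self-adaptive stepsize; Split variational inclusion problem.

**2020 MSC.** 47H05, 47J25, 65K10.

## 1. Introduction

Split problems ask for a point that satisfies one condition while its image under a linear operator satisfies another. Let $H_1,H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be bounded and linear, and let $B_i:H_i\to2^{H_i}$ be maximal monotone. The split variational inclusion problem (SVIP) is to find a point of
$$\Omega=\{x\in H_1:\ 0\in B_1x,\ 0\in B_2(Ax)\}.$$
It is called consistent if $\Omega\neq\emptyset$. Normal cones give the split feasibility problem (SFP).

In 2012, Byrne et al. [5] studied the iteration
$$x_{n+1}=J_\beta^{B_1}\big(x_n-\gamma A^*(I-J_\beta^{B_2})Ax_n\big),\qquad 0<\gamma<2/\|A\|^2,$$
where $J_\beta^B=(I+\beta B)^{-1}$. In the same year, López et al. [11] used a self-adaptive stepsize of Polyak type for the SFP, which does not require $\|A\|$.

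In 2025, Kesornprom, Suantai and Cholamjiak [10] combined two consecutive self-adaptive steps with the inertial and correction terms of Izuchukwu et al. [9]. Their method, Algorithm 3.1 below, is defined for all $\alpha_n\in(-1,0]$. Their weak convergence theorem assumes that
$$\alpha_n\equiv0\qquad\text{or}\qquad -1<d_1\le\alpha_n\le\alpha_{n+1}\le d_2<0.\tag{1.1}$$

Negative inertia averages past iterates. The closest general results therefore concern mean value iterations, for which Combettes and Pennanen [7] and Combettes and Glaudin [6] gave sufficient conditions for weak convergence. Proskurnikov et al. [12] showed that scalar averaging inequalities can have divergent solutions when influence runs in only one direction. This is the scalar mechanism behind our counterexample. However, the losses in such an inequality can be chosen freely, whereas in Algorithm 3.1 they must all come from one fixed problem.

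We determine how far (1.1) can be weakened within $(-1,0]$. The answer involves two conditions:
$$\textbf{(A)}\quad\sum_{n}(1+\alpha_n)=\infty,\qquad\qquad\textbf{(B)}\quad\inf_n t_n>0,\quad\text{where } t_n=1+\sum_{m\ge n}\prod_{j=n}^m\alpha_j .$$
The weights $t_n$ were used for nonnegative inertia by Attouch and Cabot [1]. Our sufficiency proofs are in the spirit of [1, 7]. The main work is the counterexample, which starts from Hundal's example [8] of weak but not strong convergence and destroys weak convergence itself. Under the standing assumptions of Section 3, the contributions are as follows.

- For a fixed resolvent parameter, (A) and (B) together are necessary and sufficient for weak convergence on every consistent SVIP (Theorem 3.8).
- Condition (A) alone suffices in finite dimensions. It also suffices in every Hilbert space for a constant stepsize in $(0,2/\|A\|^2)$ and a fixed resolvent parameter (Theorem 3.3). Thus self-adaptive stepsizes can diverge where constant ones converge (Theorem 3.7).
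- Under (A), condition (B) remains necessary for the SFP when the relaxation parameter is a constant $\rho\in[1,2)$ (Theorem 5.2). For alternated inertia without correction, it is not needed if $\rho<1$ or if the second self-adaptive step is omitted (Theorem 5.3).

## 2. Preliminaries and lemmas

We write $\rightharpoonup$ for weak convergence and $s_+=\max\{s,0\}$. A mapping is averaged if it equals $(1-c)I+cT$ with $T$ nonexpansive and $0<c<1$. We use the following standard facts; see [2] and [10, Section 2].

(1) The resolvents of maximal monotone operators are exactly the everywhere defined firmly nonexpansive mappings. Moreover, $\|x-J_\beta^Bx\|$ is nondecreasing in $\beta$.

(2) A $1$-Lipschitz gradient of a convex function is firmly nonexpansive.

(3) If $U$ is averaged, there is $c>0$ with $\|Ux-x^*\|^2\le\|x-x^*\|^2-c\|Ux-x\|^2$ for all $x$ and all $x^*\in Fix(U)$. A finite composition of averaged mappings with a common fixed point is averaged, and its fixed points are the common ones.

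**Lemma 2.1** ([2]).

(i) (Demiclosedness) *If $T$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $x=Tx$.*

(ii) (Opial) *Let $C\ne\emptyset$. If $\|x_n-x\|$ converges for each $x\in C$ and all weak cluster points of $\{x_n\}$ lie in $C$, then $\{x_n\}$ converges weakly to a point of $C$.*

**Lemma 2.2** (Hundal [8]; see also [3]). *There are a closed linear hyperplane $X\subset\ell^2$, a closed convex cone $K\subset\ell^2$ with $X\cap K=\{0\}$, and $v_0\in X$ such that the sequence $v_{k+1}=P_XP_Kv_k$ converges to $0$ weakly but not in norm.*

Throughout, $\alpha_n\in(-1,0]$, $a_n=-\alpha_n$ and $b_n=1+\alpha_n$. Under (A), $\prod_{j\ge n}a_j=0$ for every $n$. The alternating series defining $t_n$ then converges, and
$$0<b_n\le t_n\le1,\qquad t_n=1-a_nt_{n+1}.\tag{2.1}$$
In particular, $t_n+t_{n+1}\ge1$.

**Lemma 2.3.** *Assume (A). Let $\{\varphi_n\}$ be nonnegative, and suppose that $\varepsilon_n:=b_n\varphi_n+a_n\varphi_{n-1}-\varphi_{n+1}\ge0$ for $n\ge m$. Then*

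(i) *$\max\{\varphi_n,\varphi_{n-1}\}$ is nonincreasing for $n\ge m$;*

(ii) *$\sum_{n\ge m} t_{n+1}\varepsilon_n<\infty$;*

(iii) *$\limsup_k\varphi_k\le t_n\varphi_n+(1-t_n)\varphi_{n-1}$ for every $n\ge m$;*

(iv) *if $\varphi_{n+1}-\varphi_n\to0$, then $\{\varphi_n\}$ converges and $\varepsilon_n\to0$;*

(v) *if (B) holds, then $\varphi_{n+1}-\varphi_n\to0$.*

*Proof.* Part (i) is immediate and implies (iv). By (2.1), the nonnegative numbers $E_n=t_n\varphi_n+(1-t_n)\varphi_{n-1}$ satisfy $E_{n+1}=E_n-t_{n+1}\varepsilon_n$. This gives (ii).

The sequence $\{\varphi_k\}_{k\ge n}$ is dominated by the solution of $\psi_{k+1}=b_k\psi_k+a_k\psi_{k-1}$ with the same values at $n-1$ and $n$. Since $\psi_{k+1}-\psi_k=\alpha_k(\psi_k-\psi_{k-1})$, we have $\psi_k\to E_n$. This proves (iii).

Under (B), part (ii) gives $\sum\varepsilon_n<\infty$. Iterating $|\varphi_{n+1}-\varphi_n|\le a_n|\varphi_n-\varphi_{n-1}|+\varepsilon_n$ from a large index gives (v). □

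**Lemma 2.4.** *Assume (A). Let $U$ be averaged with $Fix(U)\neq\emptyset$. Suppose that $w_n=b_nz_n+a_nz_{n-1}$ and $z_{n+1}=Uw_n$ for all large $n$. Then $z_{n+1}-w_n\to0$, and $\{z_n\}$ converges weakly to a fixed point of $U$.*

*Proof.* Fix $x^*\in Fix(U)$. Put $\varphi_n=\|z_n-x^*\|^2$, $s_n=z_{n+1}-w_n$ and $D_n=\|z_n-z_{n-1}\|$. Lemma 2.3 applies with $\varepsilon_n\ge c\|s_n\|^2$. Since $t_n\ge b_n$, it gives $\sum b_n\|s_{n-1}\|^2<\infty$. Now
$$w_n-w_{n-1}=b_ns_{n-1}+a_na_{n-1}(z_{n-1}-z_{n-2}),\qquad b_n+a_na_{n-1}\le1.$$
Nonexpansiveness and convexity give, for large $n$,
$$D_{n+1}^2\le b_n\|s_{n-1}\|^2+a_na_{n-1}D_{n-1}^2.$$
Iterating along each parity, we obtain $D_n\to0$. As $\{z_n\}$ is bounded, Lemma 2.3(iv) shows that $\{\varphi_n\}$ converges and $s_n\to0$. Lemma 2.1 completes the proof. □

The next lemma provides constraints whose self-adaptive steps are very short. For $0<\kappa<1/4$ and an integer $p\ge2$, let
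$$E_{\kappa,p}=\{(s,t)\in\mathbb R^2:t\ge(|s|-\kappa)_+^p\},\qquad M_{\kappa,p}(s)=\tfrac12\operatorname{dist}^2\big((s,0),E_{\kappa,p}\big).$$

**Lemma 2.5.** *The function $M=M_{\kappa,p}$ is convex and continuously differentiable, and it vanishes on $[-\kappa,\kappa]$. For $|s|\le1/2$,*

(i) *$M(s)\le4^{-p}$ and $|M'(s)|\le2^{-p}$;*

(ii) *$2M(s)\le sM'(s)/(\kappa p)$;*

(iii) *$2M(s)\ge(\kappa/2)^{2p}$ if $|s|\ge2\kappa$.*

*Proof.* The set $E_{\kappa,p}$ is closed and convex and contains $(s,(|s|-\kappa)_+^p)$. This gives the first assertions and (i).

By symmetry, let $\kappa<s\le1/2$. The nearest point to $(s,0)$ is $(\kappa+y,y^p)$, where $0<y<1/2$ and
$$M'(s)=s-\kappa-y=py^{2p-1}.$$
Hence $2M(s)/M'(s)=py^{2p-1}+y/p\le1/p$, which gives (ii). If $s\ge2\kappa$, then $y\ge\kappa/2$ or $s-\kappa-y\ge\kappa/2$, which gives (iii). □

## 3. Main results

We assume that $\Omega\neq\emptyset$ and that

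(I) $\alpha_n\in(-1,0]$ and $\delta\in[0,1)$;

(II) $0<\rho_-\le\rho_n\le\rho_+<2$ and $\beta_n\ge\beta>0$.

A positive lower bound on $\beta_n$ is not listed in [10], but the proof of Theorem 3.4 there uses one. For $x\in H_1$, put $r=(I-J_{\beta_n}^{B_2})Ax$ and
$$d_n(x)=\frac{\|r\|^2}{\|A^*r\|^2}A^*r,\qquad S_n=I-\rho_nd_n,$$
with $d_n(x)=0$ if $r=0$.

**Algorithm 3.1** ([10]). *Choose $w_{-2},w_{-1},x_{-1},x_0\in H_1$. For $n\ge0$, compute*
$$\begin{aligned}
w_n&=x_n+\alpha_n(x_n-x_{n-1})+\delta(1+\alpha_n)(w_{n-1}-x_n)-\alpha_n\delta(w_{n-2}-x_{n-1}),\\
y_n&=S_nw_n,\\
x_{n+1}&=J_{\beta_n}^{B_1}(S_ny_n).
\end{aligned}$$

As observed in [10], the first line can be written as
$$z_n=(1-\delta)x_n+\delta w_{n-1},\qquad w_n=b_nz_n+a_nz_{n-1}.\tag{3.1}$$
If $0\in B_2(Ax^*)$, firm nonexpansiveness gives
$$\langle A^*r,x-x^*\rangle\ge\|r\|^2.\tag{3.2}$$
Thus $d_n$ is well defined, $\|r\|\le\|A\|\,\|d_n(x)\|$, and
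$$\|S_nx-x^*\|^2\le\|x-x^*\|^2-\rho_n(2-\rho_n)\|d_n(x)\|^2.\tag{3.3}$$
Define $\sigma_n\ge0$ by
$$\sigma_n^2=\|d_n(w_n)\|^2+\|d_n(y_n)\|^2+\|x_{n+1}-S_ny_n\|^2.$$
Then $\|z_{n+1}-w_n\|\le\|x_{n+1}-w_n\|\le3\sigma_n$.

**Lemma 3.2.** *Assume (A). For $x^*\in\Omega$, put $\varphi_n=\|z_n-x^*\|^2$.*

(i) *Lemma 2.3 applies with $\varepsilon_n\ge c\sigma_n^2$ for some $c>0$. In particular, the iterates are bounded and $\sum t_{n+1}\sigma_n^2<\infty$.*

(ii) *Along any subsequence with $\sigma_n\to0$, all weak cluster points of $x_{n+1}$ and $z_{n+1}$ lie in $\Omega$.*

(iii) *If $\varphi_{n+1}-\varphi_n\to0$ for every $x^*\in\Omega$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

*Proof.* Apply (3.3) twice, then firm nonexpansiveness of the resolvent, and then convexity in (3.1). This gives (i) with $c=(1-\delta)\inf_n\rho_n(2-\rho_n)$.

By fact (1), $\|(I-J_\beta^{B_2})Aw_n\|\le\|A\|\sigma_n$ and $\|(I-J_\beta^{B_1})S_ny_n\|\le\sigma_n$. Hence (ii) follows from demiclosedness.

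In (iii), Lemma 2.3(iv) shows that $\{\varphi_n\}$ converges and $\sigma_n\to0$. Opial's lemma applies to $\{z_n\}$, and $x_n-z_n\to0$. □

**Theorem 3.3.** *Assume (I), (II) and (A). Then $\{x_n\}$ converges weakly to a point of $\Omega$ in each of the following cases:*

(i) *(B) holds;*

(ii) *$H_1$ is finite-dimensional;*

(iii) *$\beta_n\equiv\beta$, and $S_n$ is replaced by $S=I-\gamma A^*(I-J_\beta^{B_2})A$ with $0<\gamma<2/\|A\|^2$.*

*Proof.* Part (i) follows from Lemmas 2.3(v) and 3.2(iii).

In (ii), we may suppose that (B) fails. Then $t_n\to0$ along a subsequence. Along it, $t_{n-1}\to1$ by (2.1), so $\sigma_{n-2}\to0$. Along a further subsequence, $z_{n-1}\to x^*\in\Omega$ by Lemma 3.2(ii). For this $x^*$, we have $t_n\varphi_n+(1-t_n)\varphi_{n-1}\to0$ along the subsequence. Lemma 2.3(iii) shows that the whole sequence $\{z_n\}$ converges to $x^*$, and Lemma 3.2(iii) applies.

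In (iii), $A^*(I-J_\beta^{B_2})A$ is $\|A\|^{-2}$-cocoercive, so $S$ is averaged. By (3.2) and fact (3), the mapping $U=\delta I+(1-\delta)J_\beta^{B_1}S^2$ is averaged with $Fix(U)=\Omega$. Apply Lemma 2.4 and note that $(1-\delta)(x_{n+1}-w_n)=z_{n+1}-w_n$. □

We now construct the counterexample. **In Lemmas 3.4–3.6, (A) holds and (B) fails.**

We begin with an orbit that converges to $0$ weakly but not strongly. At a time $\nu$ with $t_{\nu+1}$ small, we force a long step. This changes a fixed coordinate by a fixed amount, but has little effect on the distant future. A half-space constraint of tiny weight produces the step, because the self-adaptive rule is invariant under scaling. A second constraint, taken from Lemma 2.5, hides that half-space at all other times. We then repeat the operation infinitely often.

Take $X$ and $K$ from Lemma 2.2, and let $H=X\times\ell^2$. Write the components of $x\in H$ as $u(x)$ and $\xi_i(x)$, $i\ge0$. Define
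$$h(x)=\Big(\tfrac14\operatorname{dist}^2(u(x),K)+\sum_{i\ge0}\frac{\xi_i(x)^2}{i+4}\Big)^{1/2},\qquad g=\tfrac12h^2,\qquad J=(I+\nabla g)^{-1}.$$
The function $h$ is convex and $\frac12$-Lipschitz, and it vanishes only at $0$. The function $g$ is convex with Lipschitz gradient.

Let $G=\frac12\operatorname{dist}^2(\cdot,K)$ on $X$. Then $J$ acts on $u$ as $J_0=(I+\frac14\nabla G)^{-1}$ and multiplies $\xi_i$ by $1-1/(i+5)$. For $\lambda\in(0,2)$, the mapping
$$U=I+\lambda(J-I)$$
is averaged with $Fix(U)=\{0\}$. It multiplies $\xi_i$ by $\tau_i=1-\lambda/(i+5)>0$.

Hundal's example was transferred to the proximal point algorithm in [3]. We need a version with inertia.

**Lemma 3.4.** *There is $x^\circ\in H$, with $\xi_i(x^\circ)=2^{-i}$, such that the recursion*
$$z_{-1}=z_0=x^\circ,\qquad w_n=b_nz_n+a_nz_{n-1},\qquad z_{n+1}=Uw_n$$
*satisfies $\liminf\|u(w_n)\|>1$.*

*Proof.* The norms $\|v_k\|$ in Lemma 2.2 are nonincreasing with a positive limit. Since $K$ is a cone, we may scale so that this limit is $2$. We have $v_{k+1}=v_k-g_k$, where $g_k=\nabla G(v_k)$. Let $v(s)$, $s\ge0$, be the piecewise linear path with $v(k)=v_k$.

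Put $\pi_k=\langle g_k-g_{k+1},g_k\rangle$. Since $\nabla G$ is firmly nonexpansive, $\|g_k-g_{k+1}\|^2\le\pi_k$. Hence we can define $e_k\ge0$ by
$$e_k^2=\|g_k\|^2-\|g_{k+1}\|^2=2\pi_k-\|g_k-g_{k+1}\|^2\ge\pi_k.$$
The function $s\mapsto\langle\nabla G(v(s)),g_k\rangle$ is nonincreasing on $[k,k+1]$. On this interval, therefore,
$$\|g_k-\nabla G(v(s))\|^2\le(s-k)\langle g_k-\nabla G(v(s)),g_k\rangle\le\pi_k\le e_k^2.\tag{3.4}$$

Gradient descent satisfies $G(v_k)\le\|v_0\|^2/(2k)$ and $G(v_k)-G(v_{k+1})\ge\frac12\|g_k\|^2$; see [4]. As $\|g_k\|$ is nonincreasing, these estimates give $\|g_{2k}\|\le\|v_0\|/k$. By the Cauchy–Schwarz inequality, $\sum_{2^j\le k<2^{j+1}}e_k\le2^{j/2}\|g_{2^j}\|$. Thus $\sum e_k<\infty$.

Fix an integer $k_0$ and define
$$s_{-1}=s_0=k_0,\qquad\bar s_n=b_ns_n+a_ns_{n-1},\qquad s_{n+1}=\bar s_n+\lambda/4.$$
By induction, $0\le s_{n+1}-s_n\le\lambda/4$ and $s_{n+1}\ge s_{n-1}+\lambda/4$.

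Let $k=\lfloor s_{n-1}\rfloor$ and $e=e_k+e_{k+1}$. The numbers $s_{n-1},s_n,s_{n+1}$ and $\bar s_n+\frac14$ lie in $[k,k+2]$. By (3.4), both $-v'$ and $\nabla G(v(\cdot))$ are within $e$ of $g_k$ on that interval. With absolute implied constants, it follows that
$$\hat v:=b_nv(s_n)+a_nv(s_{n-1})=v(\bar s_n)+O(e)=(I+\tfrac14\nabla G)\,v(\bar s_n+\tfrac14)+O(e).$$
Since $J_0$ is nonexpansive, $J_0\hat v=v(\bar s_n)-g_k/4+O(e)$. Hence
$$\hat v+\lambda(J_0\hat v-\hat v)=v(s_{n+1})+O(e).$$

Each $k$ arises from at most $2+8/\lambda$ indices $n$. For large $k_0$, the sum of these errors is therefore less than $1/2$. Take $u(x^\circ)=v_{k_0}$. By nonexpansiveness, the larger of two consecutive deviations $\|u(z_n)-v(s_n)\|$ grows at each step by at most the current error. So all deviations are below $1/2$. Finally, $\|v(s)\|\to2$, and $z_{n+1}-w_n\to0$ by Lemma 2.4. □

A *block* is a function on $H$ of the form
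$$M_{\kappa,p}(\psi(x))+\tfrac12\omega^2(\ell(x)-\theta)_+^2,\qquad \ell(x)=\langle\hat u,u(x)\rangle-\xi_0(x),$$
where $\|\hat u\|=1$, $\theta>1/2$, $\omega>0$, and $\psi$ is a linear combination of two coordinates $\xi_i$ with $i\ge1$. A sum $F$ of blocks has the form
$$F(x)=\tfrac12\operatorname{dist}^2(A'x,Q'),\quad A'x=\big(\psi_k(x),0,\omega_k\ell_k(x)\big)_k,\quad Q'=\prod_k\big(E_{\kappa_k,p_k}\times(-\infty,\omega_k\theta_k]\big).\tag{3.5}$$
Its self-adaptive direction is $d_F=2F\nabla F/\|\nabla F\|^2$, with $d_F=0$ where $F=0$. By (3.2),
$$F(q)=0\quad\Longrightarrow\quad2F(x)\le\langle\nabla F(x),x-q\rangle\ \text{ and }\ \|d_F(x)\|\le\|x-q\|.\tag{3.6}$$

We treat two schemes together; the second is needed in Section 5. Both use (3.1) and $S_n=I-\rho_nd_F$.

- **(S1)** $x_{n+1}=JS_nS_nw_n$. Here we put $R=I$ and $\lambda=1-\delta$.
- **(S2)** $x_{n+1}=S_nRw_n$. Here $\rho_n\equiv\rho\in[1,2)$, $R=I+\rho(J-I)$ and $\lambda=(1-\delta)\rho$.

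All four initial points equal the point $x^\circ$ of Lemma 3.4 for this $\lambda$. The mapping $R$ is nonexpansive in both schemes.

The *query points* at time $n$ are the one or two points at which $d_F$ is evaluated. The first is $q_n=Rw_n$. Time $n$ is *free* if $F(q_n)=0$, in which case $z_{n+1}=Uw_n$.

Define polynomials in $\tau$ by $Z_{-1}=Z_0=1$, $W_n=b_nZ_n+a_nZ_{n-1}$ and $Z_{n+1}=\tau W_n$. Since $b_n>0$, the polynomial $W_n$ has degree exactly $n$, and its coefficients are nonnegative. If $F$ does not involve $\xi_i$, then $\xi_i(w_n)=2^{-i}W_n(\tau_i)>0$, and
$$\xi_i(x)=c_iW_n(\tau_i)\quad\text{for every query point $x$ at time $n$},\tag{3.7}$$
where $c_i>0$ does not depend on $n$. In particular, $h(Jw_n)>0$ whenever $F$ is a finite sum of blocks.

A finite sum $F$ of blocks is *good* if all large times in its orbit are free, $\liminf\|u(w_n)\|>1$, and
$$\sqrt{2F(w_n)}<h(Jw_n)\quad\text{for all }n.\tag{3.8}$$
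By Lemma 3.4, the empty sum $F=0$ is good.

**Lemma 3.5.** *Let $F$ be good, $N_0\in\mathbb N$ and $\epsilon>0$. One can add to $F$ a block with $\|\psi\|\le\epsilon$ and $\omega\le\epsilon$ so that the sum is good, the iterates $x_n$ with $n\le N_0$ change by less than $\epsilon$, and the new orbit satisfies $\xi_0(x_{\nu+1})>\rho_-/40$ for some $\nu>N_0$.*

*Proof.* **Step 1: a reference orbit with one long step.** The function $F$ vanishes on the weakly open neighbourhood of $0$
$$V=\{x:\ \ell_k(x)<\tfrac12\text{ and }|\psi_k(x)|<\kappa_k\text{ for every block of }F\}.$$
By Lemma 2.4, $w_n\rightharpoonup0$ and $q_n-w_n\to0$. Since $\liminf t_n=0$, we can choose $\nu>N_0$ such that
$$t_{\nu+1}<\liminf\|u(w_n)\|-1\tag{3.9}$$
and such that, for all $n\ge\nu$, all $x\in\{w_n,q_n\}$ and all blocks of $F$,
$$\ell_k(x)<\tfrac14,\qquad|\psi_k(x)|<\kappa_k,\qquad|\xi_0(x)|<\rho_-/40,\qquad\|u(x)\|>1.\tag{3.10}$$

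Define $\ell$ using $\hat u=u(q_\nu)/\|u(q_\nu)\|$, and put
$$\theta=\ell(q_\nu)-\tfrac18>\tfrac12,\qquad L=\tfrac12(\ell-\theta)_+^2.$$
Write $\ell=\langle\zeta,\cdot\rangle$. Then $\|\zeta\|=\sqrt2$, $\xi_0(\zeta)=-1$ and $d_L=\frac12(\ell-\theta)_+\zeta$.

The reference orbit, marked by tildes, uses the direction $d_F$ before time $\nu$, the direction $d_L$ at time $\nu$, and the direction $0$ afterwards. At time $\nu$, its self-adaptive steps move $q_\nu$ by $-\chi\zeta/16$ in total. Here $\chi=\rho_\nu+\rho_\nu(1-\rho_\nu)_+$ in (S1), and $\chi=\rho$ in (S2). In both cases $\rho_-\le\chi<2$, so
$$\xi_0(\tilde x_{\nu+1})\ge\frac45\Big(\frac{\rho_-}{16}-\frac{\rho_-}{40}\Big)>\frac{\rho_-}{40}.\tag{3.11}$$

We have $\tilde z_\nu=z_\nu$ and $\|\tilde z_{\nu+1}-z_{\nu+1}\|\le\sqrt2/8$. After time $\nu$, both orbits use the nonexpansive mapping $U$. Apply Lemma 2.3 to $\|\tilde z_n-z_n\|$. These distances never exceed $\sqrt2/8$, and their upper limit is at most $t_{\nu+1}$. By (3.9),
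$$\liminf\|u(\tilde w_n)\|>1.\tag{3.12}$$

Passing to the reference orbit changes each $\ell_k$ by at most $1/4$ and leaves the coordinates $\xi_i$, $i\ge1$, unchanged. By (3.10), at all times $n\ge\nu$, the point $\tilde w_n$ and the reference query points lie in $V$. Consequently, the reference orbit satisfies (3.8), and its direction equals $d_F$ at every time other than $\nu$. By Lemma 2.4, $\tilde w_n\rightharpoonup0$ and $\tilde q_n\rightharpoonup0$.

**Step 2: the new block.** Choose $N_1>\nu$ such that $\ell(\tilde q_n)<1/4$ for $n>N_1$. Fix $i\ge1$ such that $F$ does not involve $\xi_i$. For $n\neq\nu$, the polynomial
$$W_\nu(\tau_i)W_n(\tau)-W_n(\tau_i)W_\nu(\tau)$$
is nonzero, because its two terms have different degrees. The numbers $\tau_j$ are distinct. Hence there is another unused index $j\ge1$ such that $\tau_j$ is a root of none of these polynomials with $n\le N_1$, $n\ne\nu$.

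Let $\psi$ be a positive multiple of
$$W_\nu(\tau_i)\,\xi_j/c_j-W_\nu(\tau_j)\,\xi_i/c_i .$$
Take the multiple so small that $\|\psi\|\le\epsilon$, and that $|\psi|<1/2$ at every $\tilde w_n$ and every reference query point. By (3.7), there is $\kappa\in(0,1/4)$ such that the reference query points satisfy
$$\psi=0\ \text{ at time }\nu,\qquad|\psi|>2\kappa\ \text{ at all times }n\le N_1,\ n\neq\nu.\tag{3.13}$$
For $p\ge2$, put
$$F_p=F+M_{\kappa,p}\circ\psi+\omega_p^2L,\qquad\omega_p=(\kappa/4)^p.$$

**Step 3: convergence of the directions.** Let $x$ be a reference query point at time $n$, and let $x^p\to x$ as $p\to\infty$. We claim that $d_{F_p}(x^p)$ tends to the direction used by the reference orbit at $x$.

*Case I: $n=\nu$.* On a neighbourhood of $x$ that does not depend on $p$, we have $F=0$ and $|\psi|<\kappa$. There $F_p=\omega_p^2L$, so $d_{F_p}=d_L$, which is continuous.

*Case II: $n\ne\nu$ and $F(x)>0$.* By Lemma 2.5(i), $F_p(x^p)\to F(x)$ and $\nabla F_p(x^p)\to\nabla F(x)\ne0$. The claim follows.

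*Case III: $n\neq\nu$ and $F(x)=0$.* It suffices to prove
$$F_p(x^p)\le o(1)\,\langle\nabla F_p(x^p),x^p\rangle,\tag{3.14}$$
since this gives $\|d_{F_p}(x^p)\|\le o(1)\|x^p\|$. Each of the three summands of $F_p$ is convex and minimized at $0$. So each contributes nonnegatively to the inner product in (3.14), and we may estimate them separately.

The function $F$ vanishes on a ball of some radius $r_1>0$ about $0$. Hence $\langle\nabla F(x^p),x^p\rangle\ge r_1\|\nabla F(x^p)\|$. By (3.6),
$$2F(x^p)\le r_1^{-1}\|x^p-x\|\,\langle\nabla F(x^p),x^p\rangle.$$
Lemma 2.5(ii) gives the required bound for the second summand. If $n>N_1$, the third summand vanishes at $x^p$ for large $p$. If $n\le N_1$, then (3.13) and Lemma 2.5(iii) give
$$\omega_p^2L(x^p)=O(4^{-p})\,M_{\kappa,p}(\psi(x^p)).$$
This proves (3.14), and hence the claim.

**Step 4: the whole orbit.** By Step 3 and induction on $n$, each iterate for $F_p$ tends to the corresponding reference iterate as $p\to\infty$.

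Every $F_p$ vanishes on $V'=V\cap\{\ell<\frac12,\ |\psi|<\kappa\}$. This set is defined by finitely many functionals, all of which tend to $0$ along $\tilde w_n$ and $\tilde q_n$. Hence there are $N>N_1$ and $r_0>0$ such that the balls of radius $r_0$ about $\tilde w_n$ and $\tilde q_n$ lie in $V'$ for all $n>N$.

Let $\Delta_p$ be the larger of the deviations of $z_N$ and $z_{N+1}$ for $F_p$ from their reference values. Then $\Delta_p\to0$. If $\Delta_p<r_0$, induction and nonexpansiveness show that, for every $n>N$, time $n$ is free, $w_n\in V'$, and $z_{n+1}$ deviates by at most $\Delta_p$.

For large $p$, the strict inequalities (3.11) and (3.12) therefore persist. So does (3.8): for $n\le N$ by convergence and Lemma 2.5(i), and for $n>N$ because $F_p(w_n)=0$. Any sufficiently large $p$ gives the required block. □

**Lemma 3.6.** *For each of (S1) and (S2), there is a function $F=\frac12\operatorname{dist}^2(A'\cdot,Q')$, with $A':H\to\ell^2$ compact and linear and $Q'\ni0$ closed and convex, whose orbit satisfies*
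$$\limsup_n\xi_0(x_n)\ge\rho_-/40,\qquad\operatorname{dist}(A'w_n,Q')\le h(Jw_n)\ \text{ for all }n.\tag{3.15}$$

*Proof.* Starting from $F^{(0)}=0$, apply Lemma 3.5 repeatedly. At stage $k$, take $N_0$ larger than all earlier indices $\nu_j+1$. Take $\epsilon\le2^{-k}$ so small that the earlier inequalities $\xi_0(x_{\nu_j+1})>\rho_-/40$ persist. Call the resulting sum $F^{(k)}$.

Let $F$ be the sum of all the blocks. It has the form (3.5), with the product taken inside $\ell^2$, and $A'$ is Hilbert–Schmidt. Moreover, $F^{(k)}\to F$ and $\nabla F^{(k)}\to\nabla F$ uniformly on bounded sets.

If $x^k\to x$, then $d_{F^{(k)}}(x^k)\to d_F(x)$. This is clear when $F(x)>0$. When $F(x)=0$, it follows from (3.6), since $F^{(k)}(x)=0$. By induction, each iterate for $F$ is the limit of the corresponding iterates for $F^{(k)}$. Passing to the limit gives (3.15). □

**Theorem 3.7.** *Fix any parameters satisfying (I) and (II) with $\beta_n\equiv\beta$. Suppose that (A) holds and (B) fails. Then there are an SVIP in separable Hilbert spaces with $\Omega=\{0\}$, and initial points, for which the sequence $\{x_n\}$ of Algorithm 3.1 has no weak limit. One can take $A$ compact, $B_1$ the Lipschitz gradient of a convex function, and $B_2$ a normal cone operator.*

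*Proof.* Apply Lemma 3.6 to (S1), and take $H_1=H$, $A=A'$, $B_1=\beta^{-1}\nabla g$ and $B_2=N_{Q'}$. Then $\Omega=\{0\}$, and Algorithm 3.1 is exactly (S1). By (3.15), $x_n\not\rightharpoonup0$.

On the other hand, $t_{n+1}\ge1/2$ for infinitely many $n$. Along these indices $x_{n+1}\rightharpoonup0$, by Lemma 3.2. Hence no weak limit exists. □

By Theorem 3.3(iii), every constant stepsize in $(0,2/\|A\|^2)$ gives weak convergence on this same problem, with the same inertial and correction terms.

**Theorem 3.8.** *Fix parameters satisfying (I) and (II) with $\beta_n\equiv\beta$. Algorithm 3.1 converges weakly for every consistent SVIP and all initial points if and only if (A) and (B) hold. It does so for every consistent finite-dimensional SVIP if and only if (A) holds. In both cases the limit is a solution.*

*Proof.* By Theorems 3.3 and 3.7, it remains to give a finite-dimensional counterexample when $\sum b_n<\infty$. Take $B_2=0$, so that $S_n=I$.

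*Case I: no $\alpha_n$ vanishes.* Take $H_1=\mathbb R$, $B_1=0$ and $z_0\ne z_{-1}$. Then $x_{n+1}=z_{n+1}$ and $z_{n+1}-z_n=\alpha_n(z_n-z_{n-1})$. These increments do not tend to $0$, since $\prod a_n>0$.

*Case II: some $\alpha_n$ vanishes.* Since $b_n\to0$, there is a last index $m$ with $\alpha_m=0$. For $0\le c\le1/4$, define on $\mathbb R^2$
$$T(\xi,\eta)=(\xi/2,\eta)-c(\xi+\eta-1)_+(1,1).$$
This is the gradient of a $C^1$ piecewise quadratic function whose Hessians lie between $0$ and $I$. By facts (1) and (2), $T=J_\beta^{B_1}$ for some maximal monotone $B_1$. Also $T0=0$.

Let all initial points equal $(s,0)$. If $s=0$, then $w_m=0$. If $s=2^{m+2}$ and $c=0$, then $(\xi+\eta)(w_m)\ge4$. Fix $c>0$ so small that this value still exceeds $2$. By continuity, we can choose $s$ with
$$(\xi+\eta)(w_m)=1+\epsilon,\qquad\epsilon=b_{m+1}(1-\delta)/2.$$

Since $\eta\le0$ along the orbit, $\xi(w_m)\ge1$. Hence $(\xi+\eta)(z_{m+1})\le1+\epsilon-(1-\delta)/2$. As $z_m=w_m$, both $z_{m+1}$ and $w_{m+1}$ lie in the convex set $\{\xi\ge0,\ \xi+\eta\le1\}$. On this set $T$ preserves $\eta$, and it maps the set into itself. Thus, for $n>m$,
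$$\eta(x_{n+1})=\eta(z_{n+1}),\qquad\eta(z_{n+1}-z_n)=\alpha_n\,\eta(z_n-z_{n-1}).$$
Since $\eta(z_{m+1}-z_m)=-(1-\delta)c\epsilon\neq0$ and $\prod_{n>m}a_n>0$, the sequence $\{x_n\}$ diverges. □

## 4. Examples

In this section, we evaluate the criterion for several inertial sequences.

**Example 4.1.** If $\inf\alpha_n>-1$, then (A) and (B) hold, since $t_n\ge b_n$. Thus both the monotonicity and the bound $d_2<0$ in (1.1) can be removed. This covers $\alpha_n=-1/(10(n+1))$, which is used in Section 4 of [10] but does not satisfy (1.1).

**Example 4.2.** Suppose that $\{\alpha_n\}$ is nonincreasing and satisfies (A). For fixed $n$, the numbers $\mu_k=b_{n+k}\prod_{j=n}^{n+k-1}a_j$ are nonincreasing and sum to $1$. Hence
$$t_n=\mu_0+\mu_2+\mu_4+\cdots\ge\tfrac12.$$
For instance, $\alpha_n=-1+1/(n+2)$ gives weak convergence on every consistent problem.

**Example 4.3.** Keep $\alpha_n=-1+1/(n+2)$ for odd $n$, but put $\alpha_n=-1/2$ for even $n$. Condition (A) holds. For odd $n$, (2.1) gives $t_n\le b_n+\frac12t_{n+2}$, so $t_n\le2/(n+2)$ and (B) fails. Thus moving half of the parameters away from $-1$ can destroy weak convergence.

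**Example 4.4.** Let $0<p,q\le1$. Put $b_n=(n+2)^{-p}$ for even $n$ and $b_n=(n+2)^{-q}$ for odd $n$. By (2.1), $b_{n+1}t_{n+2}=b_nt_{n+1}+t_{n+2}-t_n$. Summation gives
$$\Big(\inf_jt_j\Big)\sum_{k=0}^Nb_{n+2k+1}\le1+\sum_{k=0}^Nb_{n+2k}\qquad\text{for all }n,N.$$
If $p\neq q$, the even and odd sums grow at different orders, so (B) fails. Together with Example 4.2, this shows that the criterion holds exactly when $p=q$.

## 5. Applications

We first transfer the counterexample to the split feasibility problem. We then show that the restriction $\rho\ge1$ in this transfer cannot be relaxed.

### 5.1. Application to the split feasibility problem

Let $C\subset H_1$ and $Q\subset H_2$ be closed and convex. The SFP asks for $x\in C$ with $Ax\in Q$.

**Algorithm 5.1** ([10]). *Run Algorithm 3.1 with $J_{\beta_n}^{B_1}=P_C$ and $J_{\beta_n}^{B_2}=P_Q$.*

The direction $d_n=d$ is now independent of $n$.

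**Theorem 5.2.** *Assume (I) and (A), and let $\rho_n\equiv\rho\in[1,2)$. Algorithm 5.1 converges weakly for every consistent SFP and all initial points if and only if (B) holds. If (B) fails, there is a counterexample with a unique solution.*

*Proof.* Sufficiency is Theorem 3.3(i). Suppose that (B) fails, and take $F,A',Q'$ from Lemma 3.6 for (S2). Define
$$H_1=H\times\mathbb R,\qquad H_2=H\times\mathbb R^2\times\ell^2,\qquad A(x,s)=(x,s,s,A'x),$$
$$C=H\times\{0\},\qquad Q=\{(x,s,s',v):\ h(x)\le s,\ \operatorname{dist}(v,Q')\le s-s'\}.$$
Both sets are closed and convex, and the only solution is $0$. We compute one iteration from a point $(w,0)$ with $\operatorname{dist}(A'w,Q')\le h(Jw)$.

*The first step.* If only the constraint $h(x)\le s$ is imposed, the nearest point to $A(w,0)$ is $(Jw,h(Jw),0,A'w)$. Indeed, $Jw$ minimizes $\|x-w\|^2+h(x)^2$. This point belongs to $Q$, so it equals $P_QA(w,0)$. Hence $d(w,0)=(w-Jw,-h(Jw))$, and the first step leads to $(Rw,\rho h(Jw))$.

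Since $\|w-Jw\|=\|\nabla g(Jw)\|\le\frac12h(Jw)$ and $\rho\ge1$,
$$h(Rw)\le h(Jw)+\tfrac12(\rho-1)\|w-Jw\|\le\rho h(Jw).$$

*The second step.* Let $h(x)\le s$, and put $v=(I-P_{Q'})A'x$ and $f=\|v\|$. The point
$$(x,\ s+f/3,\ s-f/3,\ A'x-v/3)$$
belongs to $Q$ and has distance $f/\sqrt3$ from $A(x,s)$. It is the nearest such point, because the function defining the second constraint of $Q$ is $\sqrt3$-Lipschitz and equals $f$ at $A(x,s)$.

The residual is therefore $r=(0,-f/3,f/3,v/3)$. We obtain $\|r\|^2=f^2/3$ and $A^*r=(A'^*v/3,0)$, so $d(x,s)=(d_F(x),0)$.

The two steps followed by $P_C$ thus send $(w,0)$ to $(Rw-\rho d_F(Rw),0)$. By (3.15) and induction, Algorithm 5.1 started at $(x^\circ,0)$ reproduces the orbit of (S2). As in Theorem 3.7, this orbit has no weak limit. □

### 5.2. Application to alternated inertia

Suppose that $\alpha_n=0$ for every even $n$. Then (A) holds, $t_n=1$ for even $n$, and $t_n=b_n$ for odd $n$. Thus (B) means that $\inf\alpha_n>-1$. The next theorem does not assume (B).

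**Theorem 5.3.** *Assume (I) and (II), with $\delta=0$ and $\alpha_n=0$ for even $n$. For every consistent SFP, $\{x_n\}$ converges weakly to a solution in each of the following cases:*

(i) *Algorithm 5.1 is used with $\rho_+<1$;*

(ii) *the second self-adaptive step is omitted, so that $x_{n+1}=P_CS_nw_n$.*

*Proof.* We first prove (i). Here $z_n=x_n$. For even $n\ge2$, we have $w_n=x_n\in C$ and $w_{n+1}=a_{n+1}x_n+b_{n+1}x_{n+1}$. Lemma 3.2(i) gives
$$\sum_{n\text{ even}}\eta_n<\infty,\qquad\eta_n=b_{n+1}\sigma_n^2+\sigma_{n+1}^2.\tag{5.1}$$

Let $f=\operatorname{dist}(A\cdot,Q)$. If $f(x)>0$, the gradient inequality for this convex function reads
$$f(v)\ge f(x)\Big(1-\frac{\langle d(x),x-v\rangle}{\|d(x)\|^2}\Big).$$
It follows that $f\ge f(x)/2$ on the closed ball $B(x,\|d(x)\|/2)$, that $f(S_nx)\ge(1-\rho_n)f(x)$, and that
$$\|S_nx-v\|^2\le\|x-v\|^2+4\,\frac{f(v)}{f(x)}\,\|d(x)\|^2.\tag{5.2}$$

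Suppose that $\max\{\|d(w_m)\|,\|d(y_m)\|\}\ge\epsilon>0$ for infinitely many even $m\ge2$. For such an $m$, put $v=w_m\in C$. Then $f(v)>0$, since otherwise both directions vanish. With $r=\epsilon/16$ and $c=(1-\rho_+)/2$, we have
$$f\ge c\,f(v)\quad\text{on }B(v,r).\tag{5.3}$$
This is immediate if $\|d(v)\|\ge\epsilon/8$. Otherwise $\|d(y_m)\|\ge\epsilon$ and $B(v,r)\subset B(y_m,\epsilon/2)$, where $f\ge f(y_m)/2\ge cf(v)$.

Put $\Lambda=\max\{4/c,16\}$. We claim that
$$w_n\in B(v,r/2)\quad\Longrightarrow\quad\|x_{n+1}-v\|^2\le\|w_n-v\|^2+\Lambda\sigma_n^2.\tag{5.4}$$
If $\sigma_n\le r/2$, then $y_n\in B(v,r)$, and the claim follows from (5.2), (5.3) and $v\in C$. If $\sigma_n>r/2$, then $\|x_{n+1}-v\|\le4\sigma_n$, which also gives the claim.

The constants $r$ and $\Lambda$ do not depend on $m$. Choose $m$ so large that $\Lambda\sum_{n\ge m,\,n\text{ even}}\eta_n<r^2/4$. By induction over even $n\ge m$, convexity and (5.4) give
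$$\|w_{n+1}-v\|^2\le\|w_n-v\|^2+\Lambda b_{n+1}\sigma_n^2,\qquad\|w_{n+2}-v\|^2\le\|w_n-v\|^2+\Lambda\eta_n,$$
and all these points remain in $B(v,r/2)$. Hence $f(w_n)\ge cf(v)>0$ for all $n\ge m$. But (5.1) gives $f(w_n)\le\|A\|\sigma_n\to0$ along odd $n$, a contradiction.

Thus $d(w_n)\to0$ and $d(y_n)\to0$ along even $n$. Since $w_n=x_n\in C$, we obtain $x_{n+1}-x_n\to0$ along even $n$. For odd $n$,
$$\|x_{n+1}-x_n\|\le3\sigma_n+\|x_n-x_{n-1}\|\to0.$$
Lemma 3.2(iii) proves (i).

For (ii), replace $d(y_n)$ by $0$ and $S_ny_n$ by $y_n$, both in Lemma 3.2 and above, and take $c=1/2$. The assumption $\rho_+<1$ was used only to handle the second step. □

Theorems 5.2 and 5.3 give an exact threshold.

**Corollary 5.4.** *Let $\delta=0$ and $\rho_n\equiv\rho\in(0,2)$. Let $\alpha_n\in(-1,0]$ vanish for even $n$ and satisfy $\inf\alpha_n=-1$. Algorithm 5.1 converges weakly for every consistent SFP and all initial points if and only if $\rho<1$.*

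## 6. Conclusions

For inertial parameters in $(-1,0]$ and a fixed resolvent parameter, assumption (1.1) of [10] can be weakened to (A) and (B), and no further. Condition (B) is needed only when self-adaptive stepsizes are used in infinite dimensions. For split feasibility problems with alternated inertia and no correction, the failure is caused by the second self-adaptive step and begins exactly at $\rho=1$.

We have not determined whether (B) is necessary for each prescribed nonconstant sequence $\{\beta_n\}$. The exact condition for split feasibility problems with $\rho<1$ and general inertia also remains open.

## References

[1] H. Attouch, A. Cabot, Convergence of a relaxed inertial proximal algorithm for maximally monotone operators, Math. Program. 184 (2020) 243-287.

[2] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, New York, 2011.

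[3] H.H. Bauschke, E. Matoušková, S. Reich, Projection and proximal point methods: convergence results and counterexamples, Nonlinear Anal. 56 (2004) 715-738.

[4] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009) 183-202.

[5] C. Byrne, Y. Censor, A. Gibali, S. Reich, The split common null point problem, J. Nonlinear Convex Anal. 13 (2012) 759-775.

[6] P.L. Combettes, L.E. Glaudin, Quasi-nonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods, SIAM J. Optim. 27 (2017) 2356-2380.

[7] P.L. Combettes, T. Pennanen, Generalized Mann iterates for constructing fixed points in Hilbert spaces, J. Math. Anal. Appl. 275 (2002) 521-536.

[8] H.S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004) 35-61.

[9] C. Izuchukwu, Y. Shehu, J.C. Yao, Convergence results for proximal point algorithm with inertial and correction terms, Appl. Anal. 104 (2025) 1732-1752.

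[10] S. Kesornprom, S. Suantai, P. Cholamjiak, A splitting algorithm with inertial and correction terms for solving split variational inclusion problems and its applications, J. Nonlinear Funct. Anal. 2025 (2025) 22.

[11] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Problems 28 (2012) 085004.

[12] A.V. Proskurnikov, G.C. Calafiore, M. Cao, Recurrent averaging inequalities in multi-agent control and social dynamics modeling, Annu. Rev. Control 49 (2020) 95-112.
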